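# THE MINIMAX EFFICIENCY OF RESPONSE TRANSFORMATIONS FOR PARTIAL LEAST SQUARES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Transformed partial least squares selects a transformation of each response by a covariance criterion and then fits $m$ components. For one response at a time, we find the largest fraction of the best population multiple correlation that any selection rule can guarantee, with probability tending to one, from $n$ observations of $p\asymp n^\alpha$ covariates, $\alpha>1$. The covariance matrix is unknown, with eigenvalues in a known interval $[1,\kappa]$. We assume bounded fourth moments, a Lipschitz inverse regression curve, a response density bounded above and below on an interval, and a nonvanishing signal. If $1+1/(r+1)\le\alpha<1+1/r$ for an integer $r\ge0$, the fraction is exactly $\tanh(r\operatorname{artanh}\kappa^{-1/2})$ when $r<2m$, and one otherwise. Thus the covariance criterion, estimated by sample splitting, cannot be improved in the worst case for $3/2\le\alpha<2$, even in its constant. It can be improved for $\alpha<3/2$, and nothing can be guaranteed for $\alpha\ge2$. For monotonic transformations the same values are attained, and they are sharp in the limit as the regularity bounds are relaxed.

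*Key words and phrases:* Chebyshev polynomial, collinearity, high-dimensional covariates, minimax lower bound, partial least squares regression, spline, transformation.

## 1. Introduction

The question studied here comes from Zhu, Zhu and Li (2007), who proposed transformed partial least squares (TPLS) to relate three crop yields to 17 collinear weather variables. Each response is transformed so as to maximize the sum of its squared covariances with the covariates. Partial least squares (PLS) is then applied, and the fit is judged by its multiple correlation. With $J$ knots, $p$ covariates and $q$ responses, they proved consistency when $J^{9/4}(pq)^{3/2}=o(n^{1/2})$, and they suggested an extension to high dimensions. Two issues remain. Their condition forces $p=o(n^{1/3})$, and under collinearity the transformation with the largest covariance need not give the best fit. We ask how much better any other rule can do.

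For small $p$ one can maximize the correlation directly, as in Breiman and Friedman (1985), sliced inverse regression (Li (1991)), and the spline method of He and Shen (1997). High-dimensional theory has mostly concerned the regression direction and prediction; see Lin, Zhao and Liu (2018) for inverse regression, and Chun and Keleş (2010) and Cook and Forzani (2019) for PLS. A transformation is a function of one variable, so a good one may be found from far fewer observations than the regression itself requires.

The closest earlier work concerns explained variance for a fixed response. Dicker (2014) and Verzelen and Gassiat (2018) showed that it can be estimated for $p=o(n^2)$ when the covariance matrix is known. For an unknown, well-conditioned matrix, Kong and Valiant (2018) combined unbiased moment estimators with polynomial approximation. They obtained accuracy $\epsilon$ from about $p^{1-1/\log(1/\epsilon)}$ observations, with a lower bound that matches up to constant factors. Our upper bound adapts their ideas. When $p\asymp n$, Hong, Li and Pan (2026) estimated the multiple correlation by moments, and Lu (2026) found the minimax rate for a linear functional of the coefficients. These papers do not treat the choice of a transformation.

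In this article we solve the selection problem exactly, under conditions (C1)–(C4) below. The best guarantee is a step function of $\log p/\log n$, and we determine both the location and the height of every step. The criterion of Zhu, Zhu and Li is optimal on the first step, $n^{3/2}\lesssim p\ll n^2$. The main contribution is the lower bound. It rests on a prior under which the marginal distribution of the covariates is explicit and strongly log-concave.

Section 2 defines efficiency and states the main theorem. Section 3 introduces the criteria, and Section 4 estimates them by splines. The lower bounds are in Section 5, and Section 6 contains a discussion. Proofs are collected in the Appendix.

## 2. The Efficiency of a Transformation

The TPLS criterion separates over the responses, so we take a single response $Y\in[0,1]$ and covariates $X\in\mathbb R^p$. Write
$$\Sigma=\operatorname{Cov}(X),\qquad \gamma_h=\operatorname{Cov}(X,h(Y))/\{\operatorname{Var}h(Y)\}^{1/2},$$
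with $\gamma_h=0$ unless $0<\operatorname{Var}h(Y)<\infty$. The TPLS criterion is $|\gamma_h|^2$.

Population PLS with $m$ components is least squares with the coefficient vector in the span of $\gamma_h,\Sigma\gamma_h,\ldots,\Sigma^{m-1}\gamma_h$ (Helland (1990)). Its squared multiple correlation is therefore $R_m^2(h)=\Psi_m(\Sigma,\gamma_h)$, where
$$\Psi_m(\Sigma,\gamma)=\sup_{\deg g<m}\gamma^T\{2g(\Sigma)-\Sigma g(\Sigma)^2\}\gamma \tag{2.1}$$
and $g$ ranges over polynomials. We allow $m=\infty$, for which $\Psi_\infty=\gamma^T\Sigma^{-1}\gamma$ is the full least squares value. The *efficiency* of $h$ is
$$\operatorname{eff}_m(h)=R_m(h)\big/\sup_{h'}R_m(h').$$

Fix $\kappa>1$, $0<\rho_0<1$ and $K\ge30\kappa^2$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

- **(C1)** $I\preceq\Sigma\preceq\kappa I$.
- **(C2)** $E\{v^T(X-EX)\}^4\le K$ for every unit vector $v$.
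- **(C3)** $Y$ has a density between $1/K$ and $K$ on $[0,1]$, and $y\mapsto E(X\mid Y=y)$ is $K$-Lipschitz in Euclidean norm.
- **(C4)** $R_\infty^2(h)\ge\rho_0$ for some $h$.

The constant $\kappa$ measures collinearity. We observe $n$ independent copies of $(X,Y)$, with $p=p_n$. An estimator $\hat h$ may be randomized and may depend on $m,\kappa,\rho_0$ and $K$. A sequence of estimators *attains* $\eta$ if
$$\inf_{P\in\mathcal P}P\{\operatorname{eff}_m(\hat h)\ge\eta-\epsilon\}\to1\quad\text{for every }\epsilon>0.$$
Let $\eta^*$ be the supremum of the attainable values, and put
$$N_r=\frac{n}{(1+p/n)^r},\qquad \eta_r=\tanh\big(r\operatorname{artanh}\kappa^{-1/2}\big).$$

**Theorem 1.** *Consider the class $\mathcal P$ with fixed $1\le m\le\infty$.*

*(a) If $N_r\to\infty$ and $N_{r+1}=O(1)$ for an integer $0\le r<2m$, then $\eta^*=\eta_r$.*

*(b) For finite $m$, $\eta^*=1$ if and only if $p=o(n^{1+1/(2m)})$.*

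When $p\asymp n^\alpha$, the rate conditions in (a) say that $1+1/(r+1)\le\alpha<1+1/r$, with $1/0=\infty$. Thus every $\alpha>1$ is covered, including the endpoints of the steps. Table 1 evaluates the formula.

Table 1. The optimal efficiency $\eta^*$ for $\kappa=25$ and $p\asymp n^\alpha$.

| $\alpha$ | $[2,\infty)$ | $[\frac32,2)$ | $[\frac43,\frac32)$ | $[\frac54,\frac43)$ | $[\frac65,\frac54)$ | $[\frac76,\frac65)$ |
|---|---|---|---|---|---|---|
| $m=1$ | 0 | 0.200 | 1 | 1 | 1 | 1 |
| $m=2$ | 0 | 0.200 | 0.385 | 0.543 | 1 | 1 |
| $m\ge3$ | 0 | 0.200 | 0.385 | 0.543 | 0.670 | 0.767 |

## 3. Polynomial Criteria for Transformations

For a polynomial $f$, define $C_f(h)=\gamma_h^Tf(\Sigma)\gamma_h$. Criteria of degree less than $r$ turn out to be estimable when $N_r\to\infty$. Among them we choose the one closest to $1/x$ in relative error. For $r\ge1$, let $T_r$ be the Chebyshev polynomial and set
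$$g_r(x)=\frac1x\Big\{1-\delta_rT_r\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big\},\qquad \delta_r=1\Big/T_r\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
This polynomial has degree $r-1$ and is familiar from the analysis of conjugate gradients and PLS; see Blazère, Gamboa and Loubes (2014). Since $|T_r|\le1$ on $[-1,1]$ and $1/\delta_r=\cosh(2r\operatorname{artanh}\kappa^{-1/2})$, we have
$$\frac{1-\delta_r}x\le g_r(x)\le\frac{1+\delta_r}x\quad\text{on }[1,\kappa],\qquad \frac{1-\delta_r}{1+\delta_r}=\eta_r^2. \tag{3.1}$$

The polynomial $g_1$ is constant, so $C_{g_1}$ is proportional to the TPLS criterion, and $\eta_1=\kappa^{-1/2}$. The next criterion is proportional to $\gamma_h^T\{(\kappa+1)I-\Sigma\}\gamma_h$, with $\eta_2=2\kappa^{1/2}/(\kappa+1)$.

The TPLS criterion cannot guarantee more than $\eta_1$ at any sample size. To see this, let $Y$ be uniform and $\phi_j(y)=\sqrt2\cos(\pi jy)$. Take $X$ conditionally normal with constant covariance, with $\Sigma=\operatorname{diag}(1,\kappa,1,\ldots,1)$ and
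$$E(X\mid Y)=(a\phi_1(Y),a'\phi_2(Y),0,\ldots,0)^T,\qquad \rho_0^{1/2}\le a<a'<1.$$
The criterion selects $\phi_2$, whose efficiency tends to $\kappa^{-1/2}$ as $a'\downarrow a$.

## 4. Estimation by Splines

### 4.1. Unrestricted transformations

Consider the cubic splines on $J$ equal subintervals of $[0,1]$. Let $\psi(y)$ be a Lebesgue-orthonormal basis of those with integral zero, and write $h=\theta^T\psi$. With $M=\operatorname{Cov}(X,\psi(Y)^T)$, $G=\operatorname{Cov}(\psi(Y))$ and $A_k=M^T\Sigma^kM$,
$$C_f(h)=\sum_kf_k\frac{\theta^TA_k\theta}{\theta^TG\theta},\qquad f(x)=\sum_kf_kx^k. \tag{4.1}$$

Pair the observations. Let $\tilde X$ and $\tilde\psi$ be the differences within a pair, divided by $\sqrt2$. Divide the pairs into groups $0,\ldots,r$ of size $\lfloor n/(2r+2)\rfloor$. Let $\hat M_a$ and $\hat\Sigma_a$ be the averages of $\tilde X\tilde\psi^T$ and $\tilde X\tilde X^T$ in group $a$, and let $\hat G$ be the average of $\tilde\psi\tilde\psi^T$ in group 0. For $k<r$, put
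$$\hat A_k=\hat M_0^T\hat\Sigma_1\cdots\hat\Sigma_k\hat M_r .$$
Substitution in (4.1) gives $\hat C_f$. We use two estimators, defined arbitrarily if $\hat G$ is singular.

- The estimator $\hat h_r$ maximizes $\hat C_{g_r}$. After symmetrization, this is a generalized eigenvalue problem.
- For finite $m$ and $r=2m$, the estimator $\tilde h_m$ maximizes $\max_{g\in\mathcal G_m}\hat C_{2g-xg^2}$. Here $\mathcal G_m$ consists of the polynomials of degree less than $m$ whose absolute coefficients sum to at most $2^m$.

**Theorem 2.** *Let $1\le r\le2m$ be a fixed integer, $J\to\infty$ and $J^3=o(N_r)$. Then $\hat h_r$ attains $\eta_r$ over $\mathcal P$. If $r=2m$, then $\tilde h_m$ attains 1.*

**Remark 1.** The estimator $\hat h_1$ does not use $\kappa$. Neither does $\tilde h_k$, which attains $\eta_{2k}$ for every $m>k$ under the conditions of Theorem 2 with $r=2k$. Indeed, taking $g=g_k$ in (2.1) gives $R_k^2\ge(1-\delta_k^2)R_\infty^2=\eta_{2k}^2R_\infty^2$, while $R_m\ge R_k$.

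Zhu, Zhu and Li (2007) use ordinary sample covariances. That choice has to be changed when $p$ is large.

**Proposition 1.** *Let $p/n\to\infty$, $J\to\infty$ and $J^3=o(n)$. Let $\check h$ maximize $|\widehat{\operatorname{Cov}}(X,h(Y))|^2$ over the above splines with sample variance one. There are distributions in $\mathcal P$, with $\Sigma=I$, under which $\operatorname{eff}_m(\check h)\to0$ in probability.*

### 4.2. Monotonic transformations

Zhu, Zhu and Li (2007) also consider the monotonic splines of Ramsay (1988). Define $\operatorname{eff}_m^\uparrow$ in the same way as $\operatorname{eff}_m$, but with the supremum taken over nondecreasing $h'$.

**Theorem 3.** *Theorem 2 holds for $\operatorname{eff}_m^\uparrow$ when both estimators maximize over nondecreasing splines only.*

## 5. Lower Bounds

**Theorem 4.** *Let $0\le r<2m$ and $D\ge2$ be fixed integers. Suppose that $N_{r+1}=O(1)$ and $K\ge5\kappa^2D^{3/2}$. For every $\epsilon>0$,*
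$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{P\in\mathcal P}P\{\operatorname{eff}_m^2(\hat h)\le\eta_r^2+\epsilon\}>0. \tag{5.1}$$
*If $N_{r+1}\to0$, the left side is at least $1-2/(D\epsilon)$. Both statements hold within the subclass where $Y$ is uniform and $X$ given $Y$ is normal, with constant covariance and mean linear in $\cos(\pi Y),\ldots,\cos(\pi DY)$.*

The standing assumption on $K$ permits $D=2$. Two known functions therefore suffice to make the problem hard. The second statement shows that, for large $K$ and $N_{r+1}\to0$, every rule is held near $\eta_r$ with probability close to one in the worst case.

Theorems 2 and 4 give Theorem 1(a). For (b), note that $N_{2m}\to\infty$ exactly when $p=o(n^{1+1/(2m)})$. If this fails, apply Theorem 4 with $r=2m-1$ along a subsequence on which $N_{2m}$ is bounded.

**Theorem 5.** *Let $0\le r<2m$ be a fixed integer and $N_{r+1}=O(1)$. For every $\epsilon>0$ there is a constant $K_0$ such that, for $K\ge K_0$, (5.1) holds with $\operatorname{eff}_m^\uparrow$ in place of $\operatorname{eff}_m$.*

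Under the conditions of Theorem 1(a), the optimal monotonic efficiency is thus at least $\eta_r$ and tends to $\eta_r$ as $K\to\infty$.

**Remark 2.** The proofs hide one good transformation among several poor ones that share its first $r$ spectral moments. Obtaining such moment pairs from best polynomial approximation is a known device (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)). The difficulty is that the distributions to be compared are all mixtures, and for $r\ge1$ they need not be close to pure noise. We tilt a normal prior so that it cancels the normalizing constant of the likelihood. Fanizza, O'Donnell and Wadhwa (2026) use a tilt for the same purpose, together with moment matching, in quantum spectrum estimation. In our setting the tilt gives a strongly log-concave mixture, so a logarithmic Sobolev inequality reduces the comparison to a gradient calculation.

## 6. Further Discussion

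For $1\le r<2m$, the best guarantee exceeds that of the covariance criterion by the factor $\eta_r/\eta_1$. This is at most $r$ and tends to $r$ as $\kappa\to\infty$. The loss requires at least two indices: if the inverse regression curve lies on a line, all $\gamma_h$ are proportional, and the covariance criterion has the same maximizers as $R_m$.

Efficiency is a population quantity. It describes the fit that the selected transformation would support, and we do not claim that the regression coefficients can be estimated when $p\gg n$.

With $q$ responses, each satisfying our conditions, a union bound in (A.1) gives the guarantees simultaneously when $qJ^3=o(N_r)$. This covers separate PLS fits and the full least squares fit. We have not treated a finite number of components shared among the responses, or the exact monotonic efficiency for fixed $K$.

## Appendix

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $C$ do not depend on $n$, $p$, $J$ or the distribution in $\mathcal P$. We use two published facts.

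**(F1)** (Bakry and Émery (1985)). Let $\mu$ have density proportional to $e^{-L}$, where $L$ is smooth and $\nabla^2L\succeq\lambda I$ with $\lambda>0$. For any $\nu$ with a smooth positive density, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\nu,\mu)\le(2\lambda)^{-1}E_\nu|\nabla\log(d\nu/d\mu)|^2.$$

**(F2)** (Davidson and Szarek (2001, Theorem II.13)). For $n\le p$, all singular values of an $n\times p$ standard normal matrix lie within $\sqrt n+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

**Lemma 1.** *Assume (C1). For each $\gamma$ and $m$ there is a positive measure $\nu$ on $[1,\kappa]$ such that $\Psi_m(\Sigma,\gamma)=\int x^{-1}d\nu$ and $\gamma^Tf(\Sigma)\gamma=\int f\,d\nu$ whenever $\deg f<2m$. For finite $m$, the supremum in (2.1) is attained in $\mathcal G_m$. If $\gamma$ has nonzero projection on at most $m$ eigenspaces of $\Sigma$, then $\Psi_m=\Psi_\infty$.*

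**Proof.** Let $\nu_0$ be the spectral measure, defined by $\int f\,d\nu_0=\gamma^Tf(\Sigma)\gamma$. If it has at most $m$ atoms, take $\nu=\nu_0$. Otherwise let $\nu$ be its Gauss quadrature rule, a positive measure with $m$ atoms in $[1,\kappa]$ and the same moments of order less than $2m$ (Golub and Meurant (2010)). The expression in (2.1) equals
$$\int x^{-1}\{1-(1-xg(x))^2\}\,d\nu .$$
It is maximized by $1-xg(x)=\prod_j(1-x/x_j)$, where the $x_j$ are the atoms of $\nu$. For finite $m$ this $g$ belongs to $\mathcal G_m$, because $x_j\ge1$. ∎

**Proof of Theorems 2 and 3.** *Step 1: estimation error.* By (C3), $K^{-1}I\preceq G\preceq KI$, and hence $\|M\|\le C$. Comparing norms of cubics on each knot interval gives $|\psi(y)|^2\le CJ$. Thus $E(\theta^T\tilde\psi)^4\le CJ$ for unit $\theta$.

Let $\hat F$ be one of $\hat\Sigma_a$, $\hat M_a$, $\hat M_a^T$ or $\hat G$, and let $F$ be its mean. By (C2) and the Cauchy–Schwarz inequality,
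$$E\{v^T(\hat F-F)w\}^2\le b|v|^2|w|^2/n.$$
Here $b=C$ for $\hat\Sigma_a$, $b=CJ^{1/2}$ for $\hat M_a$ and its transpose, and $b=CJ$ for $\hat G$. If $\hat F$ has $p$ rows, summing over coordinates gives $E|\hat Fw|^2\le Cb(1+p/n)|w|^2$.

Write $\hat A_k=\hat F_0\cdots\hat F_{k+1}$, a product of independent factors. Then
$$\hat A_k-A_k=\sum_{l=0}^{k+1}F_0\cdots F_{l-1}(\hat F_l-F_l)\hat F_{l+1}\cdots\hat F_{k+1}.$$
By successive conditioning, each entry of each term has second moment at most $CJn^{-1}(1+p/n)^{k+1}$. There are $O(J^2)$ entries, so for $k<r$,
$$E\|\hat A_k-A_k\|_F^2+E\|\hat G-G\|_F^2\le CJ^3/N_r. \tag{A.1}$$

Let $\mathcal C$ denote $C_{g_r}$ or $R_m^2$, according to the estimator considered. By (A.1) and Lemma 1, the empirical criterion differs from $\mathcal C$ by $o_p(1)$, uniformly over the splines and over $\mathcal P$.

*Step 2: approximation error.* Let $h$ have mean zero and variance one. Divide $[0,1]$ into $\ell=\lceil J^{1/4}\rceil$ equal bins, and let $\bar h$ be the conditional mean of $h(Y)$ given the bin. Condition (C3) gives
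$$\operatorname{Var}\bar h\le1,\qquad \bar h^2\le K\ell,\qquad |\operatorname{Cov}(X,h-\bar h)|\le K/\ell.$$

Let $s$ be the spline whose B-spline coefficients are the values of $\bar h$ at the knot averages. B-splines are nonnegative, sum to one and have local support. Hence $s^2\le K\ell$, and $s=\bar h$ except within $4/J$ of a bin boundary. It follows that $E(s-\bar h)^2\le C\ell^2/J$, so
$$\operatorname{Var}s\le1+CJ^{-1/4},\qquad |\operatorname{Cov}(X,s)-\gamma_h|\le CJ^{-1/4}.$$
If $h$ is nondecreasing, so are the coefficients of $s$, and hence so is $s$ (de Boor (2001)).

As a function of $\gamma$, the criterion $\mathcal C$ is nonnegative and homogeneous of degree two. By Lemma 1 it is a maximum of uniformly bounded quadratic forms, so it is Lipschitz on bounded sets. Since $|\gamma_h|^2\le\kappa$, we obtain $\mathcal C(s)\ge\mathcal C(h)-CJ^{-1/4}$.

*Step 3: comparison.* Steps 1 and 2 show that each estimator achieves $\sup_h\mathcal C(h)-o_p(1)$, with the supremum over nondecreasing $h$ in Theorem 3. For $r\le2m$, Lemma 1 and (3.1) give
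$$(1-\delta_r)R_m^2(h)\le C_{g_r}(h)\le(1+\delta_r)R_m^2(h).$$
Therefore $R_m^2(\hat h_r)\ge\eta_r^2\sup_hR_m^2(h)-o_p(1)$ and $R_m^2(\tilde h_m)\ge\sup_hR_m^2(h)-o_p(1)$.

It remains to bound the suprema away from zero. We have $R_m^2(h)\ge|\gamma_h|^2/\kappa$. By (C1) and (C4), there is a unit vector $v$ for which $f(y)=v^TE(X\mid Y=y)$ satisfies $\operatorname{Var}f(Y)\ge\rho_0$. Now $f$ is the difference of the nondecreasing functions $f(y)+Ky$ and $Ky$, each with standard deviation at most $2K$. One of them has $|\gamma_h|\ge\rho_0/(4K)$, which gives the required bound in both theorems. ∎

**Proof of Proposition 1.** Let $Y$ be uniform and $\phi(y)=2\sin(4\pi y)1\{y\le1/2\}$. With independent standard normal $\xi_j$, put
$$X_1=\rho_0^{1/2}\phi(Y)+(1-\rho_0)^{1/2}\xi_1,\qquad X_j=\sqrt2\,1\{Y>1/2\}\xi_j\quad(j\ge2).$$
Then $\Sigma=I$, the fourth moments in (C2) are at most 22, and the Lipschitz constant is at most $8\pi$. The distribution lies in $\mathcal P$, and $\operatorname{eff}_m(h)=|\operatorname{Corr}(h(Y),\phi(Y))|$.

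Let $\mathbf h$ be the vector of sample values of $h$, centered and scaled to unit length. Let $\mathbf h_+$ be its part with $Y_i>1/2$, and let $\mathbf X$ be the covariate matrix. The sample criterion is proportional to $|\mathbf X^T\mathbf h|^2$. The first covariate contributes $O_p(n)$, so (F2) gives
$$|\mathbf X^T\mathbf h|^2/(2p)=|\mathbf h_+|^2+o_p(1)$$
uniformly in $\mathbf h$.

Since $J^3=o(n)$, the sample covariance matrix of $(\psi(Y),\phi(Y))$ is consistent in operator norm. Some nonzero combination of two B-splines supported in $[1/2,1]$ has sample mean zero. With probability tending to one it has positive sample variance, and then $|\mathbf h_+|=1$ for it. Hence $|\mathbf h_+|\to1$ in probability for the maximizer. Its sample correlation with $\phi$ therefore tends to zero, and by the same consistency so does its population correlation. ∎

**The family used for Theorems 4 and 5.** Fix $r<2m$, $D\ge2$ and $\epsilon>0$. Let $Y$ be uniform, and let $\phi=(\phi_1,\ldots,\phi_D)^T$ be Lipschitz with $E\phi(Y)=0$ and $\operatorname{Cov}\phi(Y)=I_D$. Put
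$$z(h)=\operatorname{Cov}(\phi(Y),h(Y))/\{\operatorname{Var}h(Y)\}^{1/2},$$
with $z(h)=0$ in degenerate cases. By Bessel's inequality, $|z(h)|\le1$.

Let $\Theta=\operatorname{diag}(t_1,\ldots,t_d)$ be positive definite, and let $B$ be a $d\times D$ matrix with rows $b_l^T$. For a $p\times d$ matrix $U$ and a $D\times D$ orthogonal matrix $Q$, define $P_{U,Q}$ by
$$\kappa^{-1/2}X\mid Y\ \sim\ N\big(\Gamma_UUBQ\phi(Y),\ \Gamma_U\big),\qquad \Gamma_U=(I_p+UU^T)^{-1}. \tag{A.2}$$
Write $\sigma_l=t_l/(1+t_l)$ and $v_l=t_l^{1/2}(1+t_l)^{-1}b_l$, and let $e_j$ be the $j$th coordinate vector.

**Lemma 2.** *One can choose $d$, $\Theta$, $B$ and $\delta>0$, independently of $n$, $p$ and $\phi$, with the following properties.*

*(i) For $0\le k<r$, the matrix $\sum_l\sigma_l^kv_lv_l^T$ is a multiple of $I_D$.*

*(ii) If $\|U^TU-\Theta\|\le\delta$, then $P_{U,Q}$ satisfies (C1) and (C4). Moreover, if $|Qz(h')-e_1|\le\delta$, then $R_m(h')>0$ and, for every $h$,*
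$$R_m^2(h)/R_m^2(h')\le\eta_r^2+\epsilon/2+(Qz(h))_1^2. \tag{A.3}$$

**Proof.** Choose $1<a<b<\kappa$ so that $\eta_r'=\tanh\{r\operatorname{artanh}(a/b)^{1/2}\}$ satisfies $\eta_r'^2\le\eta_r^2+\epsilon/4$. For $j=0,\ldots,r$, put
$$x_j=\frac{a+b}2-\frac{b-a}2\cos\frac{j\pi}r,\qquad w_j=\frac{c}{\prod_{i\ne j}|x_j-x_i|},$$
where $c>0$, with $x_0=a$ and $w_0=c$ when $r=0$. Divided differences of order $r$ annihilate polynomials of lower degree, so
$$\sum_j(-1)^jw_jf(x_j)=0\qquad(\deg f<r). \tag{A.4}$$

Let $\rho_+$ and $\rho_-$ be the sums of $w_j/x_j$ over even and odd $j$. For $r\ge1$, apply (A.4) to the analogue of $g_r$ on $[a,b]$. Its value at $x_j$ is $\{1-(-1)^j\delta_r'\}/x_j$, where $(1-\delta_r')/(1+\delta_r')=\eta_r'^2$. This gives $\rho_-/\rho_+=\eta_r'^2$, which also holds trivially for $r=0$. Choose $c$ so that $\rho_0<\rho_+<1$.

Let $\Sigma_+=\operatorname{diag}(x_j)$ and $\gamma_+=(w_j^{1/2})$, with $j$ even. Define $\Sigma_-$ and $\gamma_-$ in the same way with $j$ odd. Form the block diagonal matrices
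$$\Sigma_*=\operatorname{diag}(\Sigma_+,\Sigma_-,\ldots,\Sigma_-),\qquad M_*=\operatorname{diag}(\gamma_+,\gamma_-,\ldots,\gamma_-),$$
with $D$ blocks and $d$ rows. When $r=0$, we have $d=1$ and the last $D-1$ columns of $M_*$ are zero. The matrix $\Sigma_+$ has $\lfloor r/2\rfloor+1\le m$ eigenvalues, so Lemma 1 gives
$$M_*^T\Sigma_*^{-1}M_*=\operatorname{diag}(\rho_+,\rho_-,\ldots,\rho_-),\qquad \Psi_m(\Sigma_*,M_*e_1)=\rho_+. \tag{A.5}$$

Put $\Gamma_*=\Sigma_*-M_*M_*^T$. Since $\rho_\pm<1$, we have $0\prec\Gamma_*\prec\kappa I$. The quantity $\gamma^T(\Sigma-\gamma\gamma^T)^k\gamma$ is a universal polynomial in the moments $\gamma^T\Sigma^j\gamma$, $j\le k$. By (A.4), $M_*^T\Gamma_*^kM_*$ is therefore a multiple of $I_D$ for $k<r$.

Rotate the coordinates of $\mathbb R^d$ so that $\Gamma_*=\kappa(I+\Theta)^{-1}$ with $\Theta$ diagonal, and set $B=\kappa^{-1/2}\Theta^{-1/2}(I+\Theta)M_*$. Then
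$$\sum_l\sigma_l^kv_lv_l^T=\kappa^{-1}M_*^T(I-\Gamma_*/\kappa)^kM_*,$$
which proves (i).

For (ii), write $U=VS^{1/2}$, with $S=U^TU$ and $V^TV=I_d$. Define
$$M(S)=\kappa^{1/2}S^{1/2}(I+S)^{-1}B,\qquad \Sigma(S)=\kappa(I+S)^{-1}+M(S)M(S)^T.$$
Under (A.2),
$$\Sigma=\kappa(I-VV^T)+V\Sigma(S)V^T,\qquad \gamma_h=VM(S)Qz(h).$$
Thus $R_m^2(h)=\Psi_m(\Sigma(S),M(S)Qz(h))$, an expression that does not involve $p$.

At $S=\Theta$ we have $M(S)=M_*$ and $\Sigma(S)=\Sigma_*$, whose spectrum lies in $[a,b]$. There (A.5) gives
$$R_m^2(h)\le R_\infty^2(h)\le\rho_+\{\eta_r'^2+(Qz(h))_1^2\},$$
and $R_m^2(h')=\rho_+$ when $Qz(h')=e_1$. The matrices $M(S)$ and $\Sigma(S)$ are continuous in $S$, and $\Psi_m$ is lower semicontinuous by (2.1). Since $|z(h)|\le1$, all assertions in (ii) follow for small $\delta$. ∎

When (C1) holds, the mean of $X$ in (A.2) is a matrix of norm at most $\kappa^{1/2}$ times $\phi(Y)$. The inverse regression curve then has Lipschitz constant at most $\kappa^{1/2}\operatorname{Lip}(\phi)$. Splitting $v^TX$ into its conditional mean and an independent normal error bounds its fourth moment by $\kappa^2\max(3,\sup|\phi|^2)$. Hence (C2) and (C3) hold provided that
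$$K\ge\max\{3\kappa^2,\ \kappa^2\sup|\phi|^2,\ \kappa^{1/2}\operatorname{Lip}(\phi)\}. \tag{A.6}$$

**Lemma 3.** *For $k\ge0$ and $\Omega\succeq0$, the function of a matrix $V$ given by*
$$L_{k,\Omega}(V)=\tfrac k2\log\det(I+V^TV)+\tfrac12\operatorname{tr}\{\Omega(I+V^TV)^{-1}\}$$
*has Hessian bounded below by $-(2k+\|\Omega\|)I$.*

**Proof.** Put $F=(I+V^TV)^{-1}$. For a direction $H$, put $S'=V^TH+H^TV$. The second derivative of the log determinant is
$$2\operatorname{tr}(FH^TH)-\|F^{1/2}S'F^{1/2}\|_F^2\ge-4\|H\|_F^2,$$
because $\|VF^{1/2}\|\le1$ and $\|F\|\le1$. The second derivative of $F$ is $2FS'FS'F-2FH^THF$. Its first term is positive semidefinite, so half its trace against $\Omega$ is at least $-\|\Omega\|\|H\|_F^2$. ∎

**The prior.** Assume $N_{r+1}=O(1)$, so that $p/n\to\infty$. Let $W$ be the $n\times p$ matrix with rows $\kappa^{-1/2}X_i^T$. Let $\Phi$ have rows $\phi(Y_i)^T$, and put $Z=\Phi Q^TB^T$. The columns of $Z$ are $\zeta_l=\Phi Q^Tb_l$, and $\|Z\|_F^2\le Cn$ always.

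Given the responses, consider the joint density of $(U,W)$ proportional to
$$\exp\Big\{-\frac p2\operatorname{tr}(U\Theta^{-1}U^T)-\frac12\|W\|_F^2-\frac12\|WU-Z\|_F^2\Big\}. \tag{A.7}$$
Completing the square shows that, given $U$, the rows of $W$ are independent with the distribution (A.2). Gaussian integration gives both marginals. The marginal of $U$ is $\Pi_{Z^TZ}$, where
$$\Pi_\Omega(U)\propto\exp\Big\{-\frac p2\operatorname{tr}(U\Theta^{-1}U^T)-L_{n,\Omega}(U)\Big\}.$$
The marginal of $W$ is
$$F_Q(W)\propto\exp\Big\{-\frac12\|W\|_F^2-\sum_lL_{1,\zeta_l\zeta_l^T}\big((t_l/p)^{1/2}W^T\big)\Big\}.$$
By Lemma 3, for large $n$ the negative log density of $\Pi_\Omega$ has Hessian at least $(p/C)I$ whenever $\|\Omega\|=O(n)$. That of $F_Q$ has Hessian at least $(1-Cn/p)I\succeq I/2$.

Let $\tilde{\mathbb P}_Q$ be the law under which the $Y_i$ are independent uniforms and $(U,W)$ follows (A.7). Under this law $U$ depends on the responses, so we also need a proper Bayesian model. Let $\mathbb P_Q$ be the law under which $U\sim\Pi_{nBB^T}$ and, given $U$, the observations are independent with distribution $P_{U,Q}$.

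**Lemma 4.** *Uniformly in $Q$, for large $n$:*

*(a) $\mathrm{KL}(\tilde{\mathbb P}_Q,\mathbb P_Q)\le Cn/p$.*

*(b) $U^TU\to\Theta$ in $\tilde{\mathbb P}_Q$-probability.*

*(c) The distributions of the observed sample under $\tilde{\mathbb P}_I$ and $\tilde{\mathbb P}_Q$ have divergence at most $CN_{r+1}$.*

**Proof.** (a) The two laws differ only in the distribution of $U$ given the responses. With $F=(I+U^TU)^{-1}$,
$$\nabla\log(\Pi_\Omega/\Pi_{\Omega'})=UF(\Omega-\Omega')F,$$
whose Frobenius norm is at most $\|\Omega-\Omega'\|_F$. By (F1), the divergence is at most $Cp^{-1}E\|Z^TZ-nBB^T\|_F^2$. The matrix $Z^TZ$ is a sum of $n$ independent bounded matrices with mean $BB^T$. The expectation is therefore at most $Cn$.

(b) Given $W$ and the responses, the columns of $U$ can be written as
$$u_l=\Lambda_lW^T\zeta_l+\Lambda_l^{1/2}\xi_l,\qquad \Lambda_l=(pI/t_l+W^TW)^{-1},$$
with independent standard normal vectors $\xi_l$. We have $\|\Lambda_lW^T\|^2\le t_l/(4p)$. Also $\Lambda_l\preceq(t_l/p)I$, with equality on the null space of $W$, which has codimension at most $n$. Hence
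$$E|u_l-(t_l/p)^{1/2}\xi_l|^2\le Cn/p.$$
The law of large numbers for $\xi_l^T\xi_{l'}/p$ proves (b).

(c) Condition on the responses and put $\Delta=WW^T/p-I_n$. We first bound its moments. Given $U$,
$$W=\Xi\Gamma_U^{1/2}+ZU^T\Gamma_U,$$
with $\Xi$ standard normal. Let $P_U$ be the projection on the column space of $U$. Then $\|W-\Xi\|\le\|\Xi P_U\|_F+\|Z\|/2$, and $\|\Xi P_U\|_F^2$ is chi-squared with at most $nd$ degrees of freedom. By (F2) and Weyl's inequality, for each fixed $k$,
$$E\|\Delta\|^k\le C_k(n/p)^{k/2}. \tag{A.8}$$
This holds uniformly in $U$, and hence under every $F_Q$.

Put $G_l=(I+\sigma_l\Delta)^{-1}$, so that $(I+t_lWW^T/p)^{-1}=(1+t_l)^{-1}G_l$. Since $\Delta\succeq-I$, we have $\|G_l\|\le1+t_l$. The determinant terms cancel in the ratio $F_I/F_Q$, and differentiating the remaining terms gives
$$\nabla\log(F_I/F_Q)=p^{-1}(H_I-H_Q)W,\qquad H_Q=\sum_lG_l\Phi Q^Tv_lv_l^TQ\Phi^TG_l .$$

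Now use the exact identity
$$G_l=\sum_{i<k}(-\sigma_l\Delta)^i+(-\sigma_l\Delta)^kG_l .$$
Apply it to the left factor with $k=r$. In the $i$th resulting term, apply it to the right factor with $k=r-i$. Every remainder contains $r$ factors of $\Delta$, and $\|\Phi\|_F^2\le Cn$. Therefore
$$H_Q=\sum_{i+j<r}(-1)^{i+j}\Delta^i\Phi Q^T\Big(\sum_l\sigma_l^{i+j}v_lv_l^T\Big)Q\Phi^T\Delta^j+\mathcal E_Q,\qquad \|\mathcal E_Q\|_F\le Cn\|\Delta\|^r .$$
By Lemma 2(i), the displayed sum does not depend on $Q$. Thus $\|H_I-H_Q\|_F\le Cn\|\Delta\|^r$.

Since $\|W\|^2\le p(1+\|\Delta\|)$, (F1) and (A.8) yield
$$\mathrm{KL}(F_I,F_Q)\le\frac{Cn^2}p\,E\big\{\|\Delta\|^{2r}(1+\|\Delta\|)\big\}\le\frac{Cn^{r+2}}{p^{r+1}}\le CN_{r+1}.$$
The responses have the same distribution under both laws, so averaging over them proves (c). ∎

**Proof of Theorem 4.** Take $\phi_j(y)=\sqrt2\cos(\pi jy)$. Then $\sup|\phi|^2\le2D$ and $\operatorname{Lip}(\phi)\le\sqrt2\pi D^{3/2}$, so (A.6) holds.

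For any estimator $\hat h$, define the event
$$E_Q=\{(Qz(\hat h))_1^2\le\epsilon/2\}.$$
It is determined by $\hat h$ and does not involve $U$. Apply (A.3) with $h'=e_1^TQ\phi$. If $\|U^TU-\Theta\|\le\delta$, then $P_{U,Q}\in\mathcal P$, and $E_Q$ implies $\operatorname{eff}_m^2(\hat h)\le\eta_r^2+\epsilon$. Averaging over the prior, and using Lemma 4(a), Lemma 4(b) and Pinsker's inequality, we get
$$\sup_{P\in\mathcal P}P\{\operatorname{eff}_m^2(\hat h)\le\eta_r^2+\epsilon\}\ge\mathbb P_Q\big(E_Q,\ \|U^TU-\Theta\|\le\delta\big)\ge\tilde{\mathbb P}_Q(E_Q)-o(1), \tag{A.9}$$
uniformly in $Q$ and $\hat h$.

Let $u$ be uniform on the unit sphere of $\mathbb R^D$, and put $c_0=P(u_1^2\le\epsilon/2)$. Then $c_0>0$, and $c_0\ge1-2/(D\epsilon)$ by Markov's inequality. Because $|z(\hat h)|\le1$, the average of $\tilde{\mathbb P}_I(E_Q)$ over Haar-distributed $Q$ is at least $c_0$. Hence some $Q$ has $\tilde{\mathbb P}_I(E_Q)\ge c_0$.

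For any event $E$, we have $\mathrm{KL}(P,P')\ge P(E)\log\{1/P'(E)\}-\log2$. Combining this and Pinsker's inequality with Lemma 4(c) gives
$$\tilde{\mathbb P}_Q(E_Q)\ge\max\Big[\exp\Big\{-\frac{CN_{r+1}+\log2}{c_0}\Big\},\ c_0-(CN_{r+1})^{1/2}\Big]. \tag{A.10}$$
Both assertions follow from (A.9) and (A.10). ∎

**Proof of Theorem 5.** Take $D\ge\max(2,4/\epsilon)$, and let $\delta$ be given by Lemma 2. For uniform $Y$,
$$\operatorname{Corr}(Y^a,Y^b)=\frac{\{(2a+1)(2b+1)\}^{1/2}}{a+b+1},$$
which tends to zero as $b/a\to\infty$ with $a\ge1$. Let $\chi_j$ be the standardized version of the increasing function $y^{k^j}$, for $j=1,\ldots,D$. Let $\Omega$ be their correlation matrix, and choose the integer $k$ so large that $\|\Omega^{1/2}-I\|\le\delta$.

Set $\phi=\Omega^{-1/2}\chi$, and choose $K_0$ to satisfy (A.6). Then $z(\chi_j)=\Omega^{1/2}e_j$. Restrict $Q$ to the $D$ cyclic permutation matrices. If $Qe_j=e_1$, then $|Qz(\chi_j)-e_1|\le\delta$, so (A.3) applies with the increasing function $h'=\chi_j$. Hence (A.9) holds for $\operatorname{eff}_m^\uparrow$.

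At most $2/\epsilon\le D/2$ coordinates of $z(\hat h)$ have square greater than $\epsilon/2$. Some permutation therefore has $\tilde{\mathbb P}_I(E_Q)\ge1/2$, and (A.10) with $c_0=1/2$ completes the proof. ∎
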